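# Optimal Separable Underestimators for Monomials of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable underestimators of monomials yield fast lower bounds in box-constrained mixed-integer polynomial optimization. For monomials of degree at most four, Buchheim and D'Ambrosio found the separable quartic underestimators of least average error on a centered box. We treat monomials of every degree. For each of them we construct the unique optimal underestimator among all continuous separable functions. It is explicit up to univariate integrals and the root of one scalar equation.

We then require the underestimator to be a polynomial of degree at most $D$. If the monomial has at least two odd exponents or is nonpositive, we give an optimal solution in closed form for every $D$. For the other monomials we obtain no general closed form, but we approximate the least error within a factor $1+\varepsilon$ in time polynomial in the degrees and $1/\varepsilon$. Finally, for every fixed monomial, we determine the exact order in $D$ of the loss caused by the degree bound.

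**Keywords** Polynomial Optimization · Separable Underestimators · Multi-Marginal Optimal Transport

## 1 Introduction

A separable function can be minimized over a box one variable at a time, even if some variables must be integer. Buchheim and D'Ambrosio [5] built a branch-and-bound algorithm for polynomial optimization on this fact. They move the current box to $Q=[-1,1]^n$ and replace each monomial $f$ by a solution of

$$\max\ \langle g\rangle\quad\text{s.t.}\quad g\le f\text{ on }Q,\qquad g(x)=\sum_{i=1}^n g_i(x_i),\quad \deg g_i\le D. \tag{$P_D$}$$

Here $\langle g\rangle$ is the mean of $g$ over $Q$. For degree $d$ they use the bound $\bar d=2\lceil d/2\rceil$. Their main result solves $(P_4)$ for all monomials with $d\le4$, and their experiments show that optimal underestimators are much more effective than generic ones. Beyond degree four, their proof covers even degrees, provided that some exponent is odd or the coefficient is negative. It leaves out every nonseparable monomial of odd degree at least five, and the nonseparable squares of degree at least six.

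Non-polynomial separable estimators are also in use. Zha et al. [15] recently developed an arithmetic for them and examined some of its optimality properties numerically. We therefore also consider Problem $(P_\infty)$, in which the $g_i$ are arbitrary continuous functions. We write $v_D$ and $v_\infty$ for the optimal values.

In this paper we remove the restriction on the degree of the monomial:

- We solve $(P_\infty)$ for every monomial and prove that the solution is unique (Theorem 1).
- We solve $(P_D)$ in closed form for every $D$ if $f$ has at least two odd exponents or is nonpositive (Theorem 2). For fixed $d$, this covers all but $O(N^{\lceil d/2\rceil})$ of the $\Theta(N^d)$ monomials of degree at most $d$ in $N$ variables.
- For squares, we decide exactly when $g=0$ solves $(P_D)$ (Theorem 3).
- For every fixed monomial, we find the exact order of $v_\infty-v_D$ (Theorem 4).
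- For all monomials outside Theorem 2, we give an approximation scheme for $(P_D)$ that is polynomial in $d$, $D$ and the inverse accuracy (Theorem 5).

The dual of $(P_\infty)$ is a multi-marginal transport problem, and parts of it are known. Bernard et al. [3] solve it for products of symmetric variables, which gives $v_\infty$ for the monomials of Theorem 2. On $[0,1]^n$, Wang and Wang [13] found the optimal coupling for equal exponents, and Gladkov and Zimin [10] found the optimal separable underestimator of $x_1x_2x_3$. Jakobsons, Han and Wang [11] describe optimal couplings for unequal decreasing densities through a system of implicit equations. After taking logarithms, their setting includes unequal exponents, and our coupling has the shape they describe. Theorem 1 adds the explicit solution, the underestimators themselves, and the case of exactly one odd exponent.

The dual of $(P_D)$ is a moment relaxation of the transport problem. Convergence of such relaxations is studied in [1, 7], and [1] gives upper bounds on the error for piecewise constant and piecewise linear test functions. We are not aware of earlier matching bounds of the kind in Theorem 4.

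Section 2 solves $(P_\infty)$, Section 3 treats bounded degree, and Section 4 lists the remaining questions.

## 2 Separable Underestimators for Monomials

### 2.1 Certifying Optimality

Let $f=cx^\alpha$ with $c=\pm1$ and $d=\sum_i\alpha_i$. Variables not occurring in $f$ can be averaged out of $g$, and univariate monomials are already separable. So we assume throughout that $n\ge2$ and that all $\alpha_i\ge1$. There are three types.

- **Type I:** at least two exponents are odd, or all are even and $c=-1$.
- **Type II:** all exponents are even and $c=1$.
- **Type III:** exactly one exponent is odd. By symmetry we assume that it is $\alpha_n$ and that $c=1$.

Let $\lambda$ be the uniform distribution on $[-1,1]$. Call a random vector $X\in Q$ *$D$-admissible* if each $X_i$ has the same moments as $\lambda$ up to degree $D$, and *$\infty$-admissible* if each $X_i$ has law $\lambda$. The next lemma is the complementary slackness argument of [5].

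**Lemma 1** *Let $D\in\mathbb N\cup\{\infty\}$ and let $X$ be $D$-admissible. Then $v_D\le\mathbb Ef(X)$. If $g$ is feasible for $(P_D)$ and $g(X)=f(X)$ almost surely, then $g$ is optimal.*

*Proof* Every feasible $g$ satisfies $\langle g\rangle=\mathbb Eg(X)\le\mathbb Ef(X)$. □

### 2.2 Optimal Underestimators on the Unit Cube

Types II and III both rest on the problem for $x^\alpha$ on $[0,1]^n$. In this subsection the parities of the exponents play no role. For $n\ge3$ and $\theta>0$, define

$$q_i=\frac1{e^{\theta/\alpha_i}-1},\qquad w=\frac1{1+\sum_jq_j},\qquad a_i=wq_i,\qquad b_i=a_i+w,\qquad s=e^{-\theta}\prod_jb_j^{\alpha_j}.$$

These definitions imply

$$w+\sum_ja_j=1,\qquad 1-b_i=\sum_{j\ne i}a_j,\qquad \alpha_i\log\frac{b_i}{a_i}=\theta. \tag{1}$$

**Lemma 2** *Let $n\ge3$. The equation $\theta=d\,w(\theta)$ has a unique positive root $\theta^*$. On $[\theta^*,\infty)$ we have $a_i'<0$, $b_i'>0$ and $s'<0$. As $\theta\to\infty$, we have $a_i\to0$, $b_i\to1$ and $s\to0$.*

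*Proof* Let $F(\theta)=\theta/w=\theta+\sum_j\theta q_j$. The function $u/(e^u-1)$ is strictly convex, with value $1$ and slope $-\frac12$ at zero. Hence $F$ is strictly convex, $F(0+)=d$, and $F'(0+)=1-n/2<0$. Since $F\to\infty$, the equation $F=d$ has exactly one positive root $\theta^*$.

On $[\theta^*,\infty)$ we have $F\ge d$ and $F'>0$. The latter means $w'/w<1/\theta$. Moreover,

$$\frac{q_i'}{q_i}=-\frac{1+q_i}{\alpha_i}=-\frac1{\alpha_i(1-e^{-\theta/\alpha_i})}<-\frac1\theta .$$

Thus $a_i'<0$, and (1) gives $b_i'>0$. From $b_j=w(1+q_j)$ we obtain

$$\frac{s'}s=-1+d\,\frac{w'}w-\sum_jq_j=d\,\frac{w'}w-\frac1w<\frac{d-F}\theta\le0 .$$

The limits follow from $q_i\to0$. □

A star will denote the value at $\theta^*$. For $n\ge3$, define continuous functions $\sigma_i$ on $[0,1]$ by

$$\sigma_i(a_i(\theta))=\sigma_i(b_i(\theta))=s(\theta)\ \ (\theta\ge\theta^*),\qquad \sigma_i=s^*\text{ on }[a_i^*,b_i^*],\qquad\sigma_i(0)=\sigma_i(1)=0 .$$

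For $n=2$, put $\sigma_i(t)=t^{\alpha_i}(1-t)^{d-\alpha_i}$. In both cases $\sigma_i(t)\sim t^{\alpha_i}$ as $t\downarrow0$; for $n\ge3$ this holds because $s=a_i^{\alpha_i}\prod_{j\ne i}b_j^{\alpha_j}$. We can therefore define continuously differentiable functions

$$\varphi_i(t)=-\alpha_i\int_t^1\frac{\sigma_i(\tau)}\tau\,d\tau,\qquad K=-\varphi_1(0),\qquad\Phi(x)=K+\sum_i\varphi_i(x_i).$$

For $n\ge3$, the function $\varphi_i$ is logarithmic on $[a_i^*,b_i^*]$. Elsewhere it is the integral of a rational function of $e^{-\theta/(\alpha_1\cdots\alpha_n)}$.

We need the joint mixability theorem of Wang and Wang [14] in the following form. *If $n$ distributions on $[0,T]$ have positive decreasing densities, and the sum of their means lies in $[T,(n-1)T]$, then they have a coupling with almost surely constant sum.*

**Lemma 3** *We have $\varphi_i(0)=-K$ for all $i$, and $\Phi(x)\le x^\alpha$ on $[0,1]^n$. There is a random vector $Y$ with components uniform on $[0,1]$ such that $\Phi(Y)=Y^\alpha$ almost surely. The number $V=\mathbb EY^\alpha$ is*

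$$V=\frac{\alpha_1!\,\alpha_2!}{(d+1)!}\quad(n=2),\qquad V=w^*s^*+\int_{\theta^*}^\infty s\,w'\,d\theta\quad(n\ge3).$$

*Proof* Let $n=2$. Then $-\varphi_i(0)=\alpha_1!\alpha_2!/d!$ for both $i$. The derivative of $x^\alpha-\Phi$ with respect to $x_1$ is

$$\alpha_1x_1^{\alpha_1-1}\big(x_2^{\alpha_2}-(1-x_1)^{\alpha_2}\big),$$

and symmetrically for $x_2$. Both derivatives vanish on the line $x_1+x_2=1$. So $x^\alpha-\Phi$ is constant on this line, with value zero at $(0,1)$. For fixed $x_2$, it is minimal at $x_1=1-x_2$. Take $Y=(T,1-T)$ with $T$ uniform on $[0,1]$.

Let $n\ge3$. We write $\Phi$ as a mixture of truncated linear functions of $\log x_i$, similar to the dual bounds of [8]. For $0<r<s^*$, let $\theta>\theta^*$ be determined by $s(\theta)=r$, so that $\{\sigma_i\ge r\}=[a_i(\theta),b_i(\theta)]$. For $x\in(0,1]^n$, put $z_i=\alpha_i\log(b_i(\theta)/x_i)$. Fubini's theorem and (1) give

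$$-\varphi_i(x_i)=\int_0^{s^*}\min\{\theta,(z_i)_+\}\,dr,\qquad-\varphi_i(0)=\int_0^{s^*}\theta\,dr=K .$$

Next we have

$$\theta-\sum_i\min\{\theta,(z_i)_+\}\ \le\ \Big(\theta-\sum_iz_i\Big)_+=\Big(\log\frac{x^\alpha}r\Big)_+ . \tag{2}$$

Indeed, the left side is nonpositive if some $z_i\ge\theta$, and it equals $\theta-\sum_i(z_i)_+$ otherwise. Integration yields

$$\Phi(x)\le\int_0^{s^*}\Big(\log\frac{x^\alpha}r\Big)_+dr\le x^\alpha,$$

where the second inequality is tight if $x^\alpha\le s^*$. By continuity, $\Phi\le x^\alpha$ on the closed cube.

Equality holds at two kinds of points.

1. Let $x\in\prod_j[a_j^*,b_j^*]$ with $x^\alpha=s^*$. For every $r$, all $z_j$ lie in $[0,\theta]$ and $x^\alpha\ge r$. So (2) is tight.
2. Let $x_i=a_i(\tau)$ and $x_j=b_j(\tau)$ for $j\ne i$, where $\tau\ge\theta^*$. Then $x^\alpha=s(\tau)\le s^*$. If $\theta\ge\tau$, then (2) is tight for the same reason as before. If $\theta<\tau$, then $z_i\ge\theta$, the other $z_j$ are nonpositive, and $x^\alpha<r$. So both sides of (2) vanish.

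It remains to find $Y$ on these points. On the $i$-th curve of the second kind, place the measure $-a_i'(\tau)\,d\tau$. By (1), the $j$-th marginal of the sum of these $n$ measures is Lebesgue measure on $[0,a_j^*]\cup[b_j^*,1]$. The remaining mass is $w^*$.

Let $U_j$ be uniform on $[a_j^*,b_j^*]$. Then $\alpha_j\log(b_j^*/U_j)$ has a positive decreasing density on $[0,\theta^*]$, and its mean is $\alpha_j-\theta^*q_j^*$. These means add up to $d-\theta^*\sum_jq_j^*=\theta^*$. By [14], the $U_j$ can be coupled so that $\sum_j\alpha_j\log(b_j^*/U_j)=\theta^*$, that is, $U^\alpha=s^*$. Giving this coupling mass $w^*$ completes the law of $Y$. The formula for $V$ follows from $-\sum_ia_i'=w'$. □

### 2.3 Optimal Underestimators for Arbitrary Monomials

**Theorem 1** *Problem $(P_\infty)$ has a unique optimal solution $g^*=\sum_ig_i^*(x_i)$. It is continuously differentiable and given as follows.*

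*Type I: $g_i^*(t)=-\frac{\alpha_i}d|t|^d$, and $v_\infty=-\frac1{d+1}$.*

*Type II: $g_i^*(t)=\varphi_i(|t|)+K/n$, and $v_\infty=V$.*

*Type III: with $k=\alpha_n$ and $\ell=d-k$,*

$$g_i^*(t)=\begin{cases}2^{-\ell}\varphi_i(2|t|),&|t|\le\frac12,\\[2pt]-\alpha_i\int_{1/2}^{|t|}\tau^{\ell-1}(2\tau-1)^k\,d\tau,&|t|\ge\frac12,\end{cases}\qquad(i<n),$$

$$g_n^*(t)=\begin{cases}2^{-\ell}\big(K+\varphi_n(t)\big),&t\ge0,\\[2pt]-k\int_0^{|t|}\tau^{k-1}\big(\frac{1+\tau}2\big)^\ell\,d\tau,&t\le0,\end{cases}$$

*and $v_\infty=2^{-\ell-1}\big(V-\int_0^1t^k(1+t)^\ell\,dt\big)$.*

*Proof* We have $\varphi_i(0)=-K$ and $\varphi_i(1)=\varphi_i'(1)=0$. Moreover, $\varphi_i'(0)$ is $1$ if $\alpha_i=1$ and $0$ otherwise. So the pieces fit together with their first derivatives.

For each type we check feasibility and give an $\infty$-admissible $X$ with $g^*(X)=f(X)$. Lemma 1 then yields optimality and the value. Let $T$ be uniform on $[0,1]$.

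*Type I.* Feasibility is the inequality of arithmetic and geometric means. There is a random vector $\epsilon\in\{\pm1\}^n$ with uniform components and $c\epsilon^\alpha=-1$. If all exponents are even, take independent signs. Otherwise, pick an index with odd exponent, choose all other signs independently, and solve for the remaining one. It is uniform because a second exponent is odd. Take $X=T\epsilon$, with $T$ independent of $\epsilon$.

*Type II.* Apply Lemma 3 to $(|x_1|,\dots,|x_n|)$, and attach independent random signs to the components of $Y$.

*Type III.* For feasibility we may assume $x_i\ge0$ for $i<n$. Each $g_i^*$ with $i<n$ attains its maximum at $\frac12$.

If $x_n\ge0$, replace every $x_i>\frac12$ with $i<n$ by $\frac12$. This does not increase $f-g^*$. At the new point, $f\ge g^*$ is Lemma 3 applied to $(2x_1,\dots,2x_{n-1},x_n)$.

If $x_n\le0$, replace every $x_i<\frac12$ with $i<n$ by $\frac12$. Again $f-g^*$ does not increase. Write $x_i=\frac{1+t_i}2$ for $i<n$ and $x_n=-t_n$. Put $\psi_i(t)=(\frac{1+t}2)^{\alpha_i}$ for $i<n$ and $\psi_n(t)=t^k$. Differentiating $t\mapsto\prod_j\psi_j(\min\{t,t_j\})$, which vanishes at zero, gives Oppenheim's inequality [12]:

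$$-f(x)=\prod_j\psi_j(t_j)\le\sum_i\int_0^{t_i}\psi_i'(t)\prod_{j\ne i}\psi_j(t)\,dt=-g^*(x).$$

Equality holds if all $t_i$ agree. Now choose each of the vectors

$$\big(\tfrac12Y_1,\dots,\tfrac12Y_{n-1},Y_n\big),\qquad\big(\tfrac{1+T}2,\dots,\tfrac{1+T}2,-T\big)$$

with probability $\frac12$, and attach independent random signs to the first $n-1$ components. The resulting $X$ is $\infty$-admissible and satisfies $g^*(X)=f(X)$.

*Uniqueness.* Let $S=f-g^*$, and let $\Sigma$ be the support of $X$. Let $g$ be optimal, and write $g^*-g=\sum_iu_i(x_i)$. Both $S$ and $f-g$ are nonnegative and vanish on $\Sigma$. Every $t\in(-1,1)$ is the $i$-th coordinate of some $x\in\Sigma$, and $\partial_iS(x)=0$ there. Let $x'$ arise from $x$ by changing this coordinate to $t'\in(-1,1)$. Then

$$u_i(t')-u_i(t)\ge-S(x')\ge-|t'-t|\,\omega(|t'-t|),$$

where $\omega$ is a modulus of continuity of $\partial_iS$. Exchanging $t$ and $t'$ shows that $u_i'=0$. Hence $g^*-g$ is constant, and its mean is zero. □

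For example, the optimal underestimators of $x_1^2x_2$ and $x_1^2x_2^2$ are

$$x_1^2-\tfrac43|x_1|^3-\tfrac1{12}(1-x_2)^3\qquad\text{and}\qquad\sum_{i=1}^2\big(x_i^2-\tfrac43|x_i|^3+\tfrac12x_i^4\big)-\tfrac16 .$$

The first is both tighter on average and simpler than the optimal quartic in [5, Theorem 6], whose coefficients depend on a root of a polynomial of degree ten.

## 3 Underestimators of Bounded Degree

### 3.1 Optimal Underestimators in Closed Form

Let $m=\lfloor D/2\rfloor$, and let $P_j$ be the Legendre polynomials with $P_j(1)=1$. The *Gauss rule* is a probability measure on the zeros of $P_{m+1}$, and the *Lobatto rule* is one on the zeros of $(1-t^2)P_{m+1}'$. Both are symmetric and have the moments of $\lambda$ up to degree $2m+1\ge D$; see [6]. Define polynomials $G$ and $L$ of degree $m+1$ by

$$G(t^2)=P_{m+1}(t)^2,\qquad L(t^2)=(1-t^2)P_{m+1}'(t)^2 .$$

The next proof reduces type I to one-sided approximation in one variable, where it follows the method of Bojanic and DeVore [4].

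**Theorem 2** *Let $f$ be of type I, and let $\delta=\prod_{j=0}^m(\frac d2-j)$. Let $p$ be the polynomial of degree at most $m$ that interpolates $u^{d/2}$, counting multiplicities, at the zeros of $G$ if $\delta\le0$ and at the zeros of $L$ if $\delta>0$. Then an optimal solution of $(P_D)$ is*

$$g(x)=-\frac1d\sum_{i=1}^n\alpha_i\,p(x_i^2).$$

*If $\delta\le0$, and in particular if $D=\bar d$, then $g\le f$ on all of $\mathbb R^n$.*

*Proof* Let $\Omega$ be the monic multiple of $G$ or $L$, respectively. The function $u^{d/2}$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, and $0$ is at most a simple zero of $\Omega$. So for every $u\ge0$ there is $\xi>0$ with

$$u^{d/2}-p(u)=\frac{\delta\,\xi^{d/2-m-1}}{(m+1)!}\,\Omega(u).$$

In the first case $\Omega\ge0$ on $[0,\infty)$, and in the second case $\Omega\le0$ on $[0,1]$. Thus $p(t^2)\ge|t|^d$ on $\mathbb R$ or on $[-1,1]$, respectively. On the corresponding domain,

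$$g(x)\le-\frac1d\sum_i\alpha_i|x_i|^d\le f(x).$$

Let $T$ be distributed according to the Gauss or the Lobatto rule, respectively, and independent of the sign vector $\epsilon$ from Theorem 1. Then $X=|T|\epsilon$ is $D$-admissible, and $g(X)=-|T|^d=f(X)$. Lemma 1 completes the proof. □

The cases $d$ even and $(d,D)=(3,4)$ recover [5, Theorems 3 and 5]. The first new case with $D=\bar d$ is $(d,D)=(5,6)$, where

$$p(u)\approx0.50076\,u^3+0.55288\,u^2-0.04964\,u+0.00212 .$$

For every odd $d$ and $D=\bar d$, the Gauss rule has a node in $(0,1)$, where $\frac12(t^{d+1}+t^{d-1})>t^d$. Hence Theorem 2 strictly improves the generic underestimator of [5, Theorem 2] for type I.

We turn to type II. The origin is a node of the Gauss rule if $m$ is even and of the Lobatto rule if $m$ is odd. Its weight is

$$\omega_m=\frac1{(m+1)^2P_m(0)^2}\quad(m\text{ even}),\qquad\omega_m=\frac1{(m+1)(m+2)P_{m+1}(0)^2}\quad(m\text{ odd}).$$

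**Theorem 3** *Let $f$ be of type II. Then $g=0$ is optimal for $(P_D)$ if and only if $n\omega_m\ge1$. In particular, for $f=x_1^2\cdots x_n^2$ and $D=\bar d$, it is optimal if and only if $n\ge3$.*

*Proof* Let $\pi$ be the rule having the origin as a node. Suppose $n\omega_m\ge1$. Choose an index uniformly at random and set that coordinate to zero. Draw the other coordinates from the probability measure $(n\pi-\delta_0)/(n-1)$, where $\delta_0$ is the unit mass at the origin. All marginals equal $\pi$, and $f$ vanishes almost surely. So Lemma 1 applies.

Suppose $n\omega_m<\gamma<1$. Let $p(t)$ be $G(t^2)/t^2$ for even $m$ and $L(t^2)/t^2$ for odd $m$, scaled so that $p(0)=1$. This polynomial has degree $2m$, is nonnegative on $[-1,1]$, and vanishes at the other nodes of $\pi$. Hence its mean is $\omega_m$.

No point of the compact set $\{x\in Q:\sum_ip(x_i)\le\gamma\}$ has a zero coordinate. So $f\ge\eta$ on this set for some $\eta>0$. Then $\eta(\gamma-\sum_ip(x_i))$ is feasible, and its mean $\eta(\gamma-n\omega_m)$ is positive.

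In the last assertion $m=n$. We have $2\omega_2=\frac89$ and $3\omega_3=\frac{16}{15}$. Wallis' inequality $P_{2j}(0)^2\le1/(\pi j)$ gives

$$n\omega_n\ge\frac{\pi n^2}{2(n+1)^2}>1\quad(n\ge4\text{ even}),\qquad n\omega_n\ge\frac{\pi n}{2(n+2)}>1\quad(n\ge5\text{ odd}).\qquad\square$$

| monomial | $\bar d$ | mean attained in [5] | $v_{\bar d}$ | $v_\infty$ |
|---|---|---|---|---|
| $x_1x_2x_3$ | 4 | $\approx-0.2582$ | $\approx-0.2582$ | $-1/4$ |
| $x_1^2x_2$ | 4 | $\approx-0.1709$ | $\approx-0.1709$ | $-1/6$ |
| $x_1^2x_2^2$ | 4 | $1/45$ | $1/45$ | $1/30$ |
| $x_1x_2x_3x_4x_5$ | 6 | $\approx-0.1714$ | $\approx-0.1677$ | $-1/6$ |
| $x_1^2x_2^2x_3^2$ | 6 | $-1/7$ | $0$ | $\approx0.0032$ |

Table 1: Mean values of separable underestimators. Larger values are better.

### 3.2 The Loss Caused by the Degree Bound

For type I with even $d$, we have $v_D=v_\infty$ as soon as $D\ge d$. No other nonseparable monomial reaches $v_\infty$ at a finite degree.

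**Theorem 4** *Let $f$ be fixed and not of type I with even degree. Then $v_\infty-v_D=\Theta(D^{-\kappa})$ as $D\to\infty$, where*

$$\kappa=\begin{cases}d+1&\text{for type I},\\ \beta+2&\text{for types II and III with }n=2,\text{ where }\beta\text{ is the least even exponent},\\ 3&\text{for types II and III with }n\ge3\text{ and all }\alpha_i\ge2,\\ 2+1/\max_i\alpha_i&\text{for type III with }n\ge3\text{ and }\alpha_n=1.\end{cases}$$

We use a theorem of Freud [9]. *Let $h^{(r-1)}$ be absolutely continuous on $[-1,1]$, and let $h^{(r)}$ have total variation $W$. For $D>r$, there is a polynomial $p\le h$ of degree at most $D$ with $\int_{-1}^1(h-p)\le C_rWD^{-r-1}$.*

Put $\rho=\kappa-1$ and $\nu=\min\{\rho,2\}>1$. Let $X$, $\Sigma$ and $S=f-g^*$ be as in the proof of Theorem 1. Constants may depend on $f$, but not on $D$.

**Lemma 4** *Under the assumptions of Theorem 4, the following hold.*

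*(a) Each $g_j^*$ has a polynomial minorant on $[-1,1]$ of degree at most $D$ with $L^1$-error $O(D^{-\rho-1})$.*

*(b) There are an index $i$, a point $t_0\in(-1,1)$, a polynomial $P$ and $\gamma\ne0$ such that*

$$g_i^*(t_0+u)=P(u)+\gamma u_+^\rho+o(|u|^\rho)\qquad(u\to0).$$

*(c) With the same $i$ and $t_0$, let $x\in\Sigma$ have $x_i=t\in(-1,1)$, and let $x'$ arise by changing $x_i$ to $t'\in[-1,1]$. Then*

$$S(x')\le C|t-t'|^\nu\big(|t'-t_0|+|t-t'|\big)^{\rho-\nu}.$$

*Proof* In (c) we always use $S(x)=\partial_iS(x)=0$.

*Type I.* Here $\rho=d$ is odd. Freud's theorem with $r=d$ gives (a). The identity $|u|^d=2u_+^d-u^d$ gives (b) with $t_0=0$ and any $i$. All coordinates of $x\in\Sigma$ have modulus $|t|$. So $\partial_i^2S=O((|t|+|t'|)^{d-2})$ between $x$ and $x'$, which gives (c).

*Types II and III, $n=2$.* Choose $i$ with $\alpha_i=\beta$. Put $y(t)=1-|t|$ for type II and $y(t)=1-2|t|$ for type III. Theorem 1 gives

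$$(g_i^*)'(t)=\beta t^{\beta-1}y(t)^{d-\beta}\qquad\text{on }[-1,1].$$

Thus $g_i^*(t)=g_i^*(0)+t^\beta-\gamma_0|t|^{\beta+1}+O(t^{\beta+2})$ with $\gamma_0>0$. Since $\beta+1$ is odd, (b) holds with $t_0=0$.

The other summand has the same form for type II, with an exponent at least $\beta$. For type III it is a polynomial. So both summands are piecewise polynomial and of class $C^\beta$, and (a) follows with $r=\beta+1$.

On $\Sigma$, the other variable contributes the factor $y(t)^{d-\beta}$ to $f$. At the point with $i$-th coordinate $\tau$ we therefore have

$$\partial_iS=\beta\tau^{\beta-1}\big(y(t)^{d-\beta}-y(\tau)^{d-\beta}\big)=O(|\tau|^{\beta-1}|t-\tau|).$$

Integration gives (c).

*Types II and III, $n\ge3$.* Let $N=\prod_j\alpha_j$ and $z=e^{-\theta/N}$. Then $a_j$, $b_j$ and $s$ are rational in $z$, without poles on $[0,e^{-\theta^*/N}]$. By Lemma 2, their derivatives can vanish there only at $z=0$. As $z\to0$, we have $a_j\sim z^{N/\alpha_j}$ and $s\sim z^N$. By (1), $1-b_j$ is asymptotic to a positive multiple of $z^{N/A_j}$, where $A_j=\max_{l\ne j}\alpha_l$.

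Inverting these relations shows that the three pieces of $\sigma_j$ are analytic in $(0,1)$, up to and including the break points $a_j^*$ and $b_j^*$. Near $0$ and near $1$, respectively,

$$\sigma_j(t)=t^{\alpha_j}H_j(t^{\alpha_j/N}),\qquad\sigma_j(t)=(1-t)^{A_j}\tilde H_j\big((1-t)^{A_j/N}\big),$$

with analytic $H_j$ and $\tilde H_j$. Hence $\varphi_j'=\alpha_j\sigma_j/t$ is Lipschitz with derivative of bounded variation. This holds on $[0,1]$ if $\alpha_j\ge2$, and away from $0$ if $\alpha_j=1$. It follows that (a) holds, with error $O(D^{-3})$, for every $j$ with $\alpha_j\ge2$.

Suppose that all $\alpha_j\ge2$, so that $\rho=2$. At $a_1^*$, the derivative $\sigma_1'$ jumps from $s'(\theta^*)/a_1'(\theta^*)>0$ to zero. This gives (b) with $i=1$, where $t_0=a_1^*$ for type II and $t_0=a_1^*/2$ for type III. Part (c) holds because $\partial_1S$ is Lipschitz.

Finally, suppose that $\alpha_n=1$. Let $A=\max_j\alpha_j\ge2$, so that $\rho=1+1/A$. For $t=a_n(\theta)\downarrow0$ we have

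$$\varphi_n'(t)=\prod_{j<n}\Big(1-\sum_{l\ne j}a_l\Big)^{\alpha_j}=1-\gamma_0t^{1/A}+\text{higher powers of }t^{1/N}.$$

Here $\gamma_0>0$: since $n\ge3$, an index $l$ with $\alpha_l=A$ occurs in at least one factor.

Let $P$ be the polynomial agreeing with $g_n^*$ on $[-1,0]$, and let $R=g_n^*-P$. Then $R=0$ on $[-1,0]$. As $t\downarrow0$, we have $R(t)\sim\gamma t^\rho$ with $\gamma\ne0$, and $R^{(j)}(t)=O(t^{\rho-j})$ for $j\le3$. This gives (b) with $i=n$ and $t_0=0$. It also shows that $\partial_nS$ is Hölder continuous of order $\rho-1$, which gives (c).

For (a), fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set

$$h(t)=g_n^*(t)-\chi(Dt)R(t)-C_0D^{-\rho}\chi(Dt/2).$$

For a large constant $C_0$ we have $h\le g_n^*$, and $\int(g_n^*-h)=O(D^{-\rho-1})$. The estimates on $R$ show that $h''$ has variation $O(D^{2-\rho})$. Freud's theorem with $r=2$, applied to $h$, proves (a). □

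*Proof of Theorem 4* The upper bound follows by adding the minorants in Lemma 4(a). For the lower bound, we perturb one marginal of $X$ near $t_0$ without changing its moments up to degree $D$.

Away from the origin, the Fourier transform of $u_+^\rho$ is $\Gamma(\rho+1)(\mathrm i\xi)^{-\rho-1}\ne0$. Hence there is a real Schwartz function $\eta$, with Fourier transform supported in $2\le|\xi|\le3$, such that $\int u_+^\rho\eta(u)\,du\ne0$. Write $t_0=\cos\vartheta_0$ with $0<\vartheta_0<\pi$. For $0\le\vartheta\le\pi$, define

$$\zeta_D(\cos\vartheta)=\sin\vartheta\sum_{j\in\mathbb Z}\Big[\eta\big(D(\vartheta_0-\vartheta+2\pi j)\big)+\eta\big(D(\vartheta_0+\vartheta+2\pi j)\big)\Big].$$

By Poisson summation, the sum is an even trigonometric polynomial with frequencies between $2D$ and $3D$. If $\deg p\le D$, then $p(\cos\vartheta)\sin^2\vartheta$ has frequencies at most $D+2$. Therefore

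$$\int_{-1}^1p\,\zeta_D\,dt=0\qquad(\deg p\le D,\ D\ge3). \tag{3}$$

Let $Z_D(t)=\int_{-1}^t\zeta_D$, so that $Z_D(\pm1)=0$. The rapid decay of $\eta$ gives, for every $M$,

$$|\zeta_D(t)|+D|Z_D(t)|\le C_M(1+D|t-t_0|)^{-M}. \tag{4}$$

For $Z_D$, this follows by integrating from the endpoint that lies on the same side of $t_0$ as $t$.

Moreover, $\zeta_D(t_0+u/D)\to\sin\vartheta_0\,\eta(u/\sin\vartheta_0)$ for each $u$. By (3), we may subtract the polynomial of Lemma 4(b) from $g_i^*$ when $D$ is large. Dominated convergence then yields

$$D^{\rho+1}\int_{-1}^1g_i^*\zeta_D\,dt\ \longrightarrow\ \Lambda:=\gamma\,(\sin\vartheta_0)^{\rho+2}\int u_+^\rho\eta(u)\,du\ne0 .$$

For small $|\varepsilon|$, independent of $D$, the map $U(t)=t+\varepsilon Z_D(t)$ is an increasing bijection of $[-1,1]$. Let $X'$ arise from $X$ by replacing $X_i$ with $U^{-1}(X_i)$. This component has density $\frac12(1+\varepsilon\zeta_D)$, so $X'$ is $D$-admissible by (3). Since $X_i-X_i'=\varepsilon Z_D(X_i')$, Lemma 4(c) and (4) give

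$$\mathbb ES(X')\le C\int_{-1}^1|\varepsilon Z_D(t)|^\nu\big(|t-t_0|+D^{-1}\big)^{\rho-\nu}dt\le C'|\varepsilon|^\nu D^{-\rho-1}.$$

By Lemma 1,

$$v_D\le\mathbb Eg^*(X')+\mathbb ES(X')\le v_\infty+D^{-\rho-1}\Big(\tfrac12\varepsilon\Lambda+C'|\varepsilon|^\nu+o(1)\Big).$$

Since $\nu>1$, a small fixed $\varepsilon$ with $\varepsilon\Lambda<0$ makes the bracket converge to a negative number. □

### 3.3 Computing Tight Underestimators in the Remaining Cases

The constraint $g\le f$ involves all $n$ variables at once, so a direct discretization has exponential size. We avoid this by recording only rounded partial products. Rounding combined with dynamic programming is used for transport problems with low-rank costs in [2]. We also need exact feasibility and a relative error guarantee, although the optimal error can be exponentially small in $d$.

**Theorem 5** *Let $f$ be of type II or III, let $D\ge1$, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in $d$, $D$ and $1/\varepsilon$ (and the encoding length of $\varepsilon$), one can compute a feasible solution $g$ of $(P_D)$ with rational coefficients such that*

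$$\langle f-g\rangle\le(1+\varepsilon)\big(\langle f\rangle-v_D\big).$$

*Proof* Let $M=\langle f\rangle=\prod_i(\alpha_i+1)^{-1}$ for type II, and $M=1$ for type III. We first show that

$$\langle f\rangle-v_D\ge\frac M{4(d+1)}. \tag{5}$$

For type II, take $|X_2|=1-|X_1|$ and all other components independent. Lemma 1 gives

$$v_D\le M\,\frac{(\alpha_1+1)!\,(\alpha_2+1)!}{(\alpha_1+\alpha_2+1)!}\le\frac{2M}{\alpha_1+\alpha_2+1}\le\tfrac25M .$$

For type III, we have $\langle f\rangle=0$, $V\le\int_0^1t^k\,dt$, and $(1+t)^\ell-1\ge(2^\ell-1)t^\ell$ on $[0,1]$. So Theorem 1 gives $v_D\le v_\infty\le-1/(4(d+1))$. This proves (5).

Next we bound the coefficients. Write

$$g=c_0+\sum_ip_i(x_i),\qquad p_i=\sum_{j=1}^Dc_{ij}P_j,$$

so that $\langle g\rangle=c_0$. The constant $-M$ is feasible, so only feasible $g$ with $|c_0|\le M$ matter. Averaging $g\le f$ over all variables except $x_i$ gives $p_i\le(d+2)M$. As $p_i$ has mean zero, $\int|p_i|\,d\lambda\le2(d+2)M$. Hence

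$$|c_0|,\ |c_{ij}|\le B:=6D(d+2)M. \tag{6}$$

In particular, $(P_D)$ has an optimal solution satisfying (6). Under (6), both $|g|$ and $\sum_i|\partial_ig|$ are at most $R:=2nD^3B$ on $Q$.

Let $N=\lceil32n(d+1)R/(\varepsilon M)\rceil$ and $\tau=2nR/N\le R$. Consider the grid $\Gamma=\{j/N:|j|\le N\}$. For $t\in\Gamma$, let $r_i(t)$ be $t^{\alpha_i}$ with its modulus rounded down to an integer power of $1+1/N$, and let $r_i(0)=0$. Put $\tilde f(x)=\prod_ir_i(x_i)$. On $\Gamma^n$ we have $f=b\tilde f$ with a factor $b=b(x)\in[1,1+2n/N]$. We solve the linear program

$$\max\ c_0\quad\text{s.t.}\quad(6)\quad\text{and}\quad g-\tau\le\tilde f\text{ on }\Gamma^n. \tag{7}$$

If $g\le f$ satisfies (6), then $g-\tau\le g/b\le\tilde f$ on the grid. So the value of (7) is at least $v_D$.

Conversely, let $g$ solve (7). Then $b(g-\tau)\le f$ and $|g-\tau|\le2R$, so $g-3\tau\le f$ on the grid. On each grid cell, $f$ is monotone in each variable and thus minimal at a vertex, while $g$ varies by at most $R/N\le\tau$. Hence $g-4\tau$ is feasible for $(P_D)$, and its mean is at least $v_D-4\tau$. By (5) and the choice of $N$, this is the required accuracy.

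It remains to write (7) compactly. The set $\Pi_i$ of partial products $r_1(x_1)\cdots r_i(x_i)$ has $O(dN\log N)$ elements. Put $\Pi_0=\{1\}$, and introduce variables $y_{i,\pi}$ for $\pi\in\Pi_i$. The grid constraints hold if and only if the following system is solvable:

$$y_{0,1}=c_0-\tau,\qquad y_{i,\pi r_i(t)}\ge y_{i-1,\pi}+p_i(t)\ \ (\pi\in\Pi_{i-1},\,t\in\Gamma),\qquad y_{n,\pi}\le\pi\ \ (\pi\in\Pi_n).$$

Sufficiency follows by summing along the partial products of a grid point. For necessity, let $y_{i,\pi}$ be the largest value of $c_0-\tau+\sum_{j\le i}p_j(x_j)$ among grid points with partial product $\pi$.

Since $R/M$ is polynomial in $d$ and $D$, this linear program has polynomial size and rational data of polynomial length. □

## 4 Conclusions and Future Directions

We determined the optimal continuous separable underestimator of every monomial on a centered box, together with the exact order of the loss caused by a degree bound. Under such a bound, Theorems 2 and 3 give exact solutions for all monomials of type I and for those of type II with $n\omega_m\ge1$. Theorem 5 approximates the remaining ones to any prescribed relative accuracy.

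We do not know whether those remaining cases can be solved in time polynomial in $d$, $D$ and $\log(1/\varepsilon)$. We have also not tested the new underestimators within branch-and-bound. Optimality here refers to the average error for a single monomial, and the effect on running times remains to be measured.
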